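# How Good Is a Shortest Tour as an A Priori Tour? Jaillet's Conjecture and Sharp Euclidean Bounds

Claude

*Autonomous unpublished manuscript*

A shortest tour through $n$ customers is fixed in advance, and absent customers are skipped. Each customer is present with probability $p$. Assume the triangle inequality, and assume that sets of equal size are equally likely to be present. Jaillet (1988) showed that this tour costs at most $1/p$ times the best a priori tour in expectation, provided there is a depot or $n$ is prime. He conjectured that primality is unnecessary. We show that the conjecture is true for symmetric distances and false for asymmetric ones, for which the factor $(1+1/n)/p$ is always valid. We then improve the bound for customers that lie in Euclidean space of fixed dimension $D\ge2$ and are present independently. Without a depot, the worst-case ratio has order $1+\min\{1/p,\ np,\ p^{-(1-1/D)}(\log n)^{1/D}\}$ for all $n$ and $p$. The upper bound holds even against reoptimization and extends to instances with depots. If $n$ is unrestricted, the factor $1/p$ cannot be lowered at all, even in the plane.

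*Subject classification:* Networks/graphs: traveling salesman, a priori tours, worst-case analysis.

---

The Probabilistic Traveling Salesman Problem (PTSP) asks for an ordering of all potential customers that is short on average once the absent ones have been deleted. It was introduced by Jaillet (1985, 1988) and developed by Bertsimas (1988), Bertsimas, Jaillet and Odoni (1990), and Bertsimas and Howell (1993). For independent customers and symmetric distances, specially constructed tours come within a constant factor of the optimum. Shmoys and Talwar (2008) obtained the factor 4, and Blauth, Neuwohner, Puhlmann and Vygen (2023) obtained 3.1. Christalla, Puhlmann and Traub (2025) treat asymmetric distances.

Consider, however, a carrier that uses none of these constructions. It solves the ordinary Traveling Salesman Problem (TSP) once for its whole customer list and keeps that route. How much can it lose? The algorithmic results above concern other tours and do not answer this question. Theorem 2 of Jaillet (1988) does: the loss is a factor of at most $1/p$. That paper leaves two matters open. It conjectures that the bound holds without a depot when $n$ is composite, and it questions whether the bound is sharp for small $p$. We know of no later resolution of either.

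The estimates known to us for Euclidean instances are the following. For uniformly random points in a square, the asymptotic results in the works above give a ratio $O(p^{-1/2})$. For arbitrary points, Jaillet's bound can be combined with the observation that any ordering of $k$ points is within a factor $k$ of the best. This gives $O(1+\min\{1/p,np\})=O(\sqrt n)$, an estimate that we recall from the work of Bertsimas. We determine the true order for independent customers. In the plane it is
$$1+\min\Big\{\frac1p,\ np,\ \sqrt{\frac{\log n}{p}}\Big\},$$
and its maximum over $p$ has order $(n\log n)^{1/3}$.

Section 1 fixes the notation. Section 2 proves the conjecture for symmetric distances and gives a slightly weaker bound for asymmetric ones. Section 3 shows that some weakening is necessary. Section 4 contains the Euclidean results, and Section 5 lists what remains open.

## 1. Notation and Assumptions

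We use the model of Jaillet (1988). The node set $N$ consists of $m$ *black* nodes (depots), which are always present, and $n\ge1$ *white* nodes. We put $\nu=m+n$ and assume $\nu\ge3$. The distance $d$ is nonnegative and satisfies the triangle inequality. It need not be symmetric.

Let $A$ be the random set of present nodes and $K$ the number of white nodes in $A$. The law of $A$ is *node-invariant* if white sets of equal size are equally likely. It is *Bernoulli* with parameter $p\in(0,1]$ if the white nodes are present independently with probability $p$.

For a tour $t$, let $L_t$ be the length of the circuit that $t$ induces on $A$. This length is $0$ if $|A|\le1$, and it is $d(u,v)+d(v,u)$ if $A=\{u,v\}$. We also write

- $\mathrm{TSP}(S)$ for the length of a shortest circuit through $S$, and $T=\mathrm{TSP}(N)$;
- $t_1$ for any optimal TSP tour of $N$;
- $t_p$ for a tour minimizing $E[L_t]$;
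- $Z=E[\mathrm{TSP}(A)]$ for the expected cost of reoptimization.

Clearly $Z\le E[L_{t_p}]$, and $L_{t_1}\le T$ in every outcome.

Jaillet's Theorem 2 states that, for a node-invariant law with $E[K]>0$,
$$E[L_{t_1}]\le \frac{n}{E[K]}\,E[L_{t_p}]\tag{1}$$
if $m\ge1$, or if $m=0$ and $n$ is prime. His conjecture is that (1) holds for $m=0$ and every $n$.

## 2. The Bound Without Black Nodes

In this section $m=0$ and the law is node-invariant. Fix a tour $t$ and an integer $k$ with $2\le k\le n$. Label the nodes by $\mathbb Z_n$ in the order of $t$, and put
$$x_s=\sum_{v\in\mathbb Z_n}d(v,v+s),\qquad \beta_s=\binom{n-1-s}{k-2}\Big/\binom nk\qquad(1\le s\le n-1).$$
Given $K=k$, the arc $(v,v+s)$ is used with probability $\beta_s$. This gives Jaillet's formulas
$$E[L_t\mid K=k]=\sum_s\beta_sx_s,\qquad \sum_s\beta_s=\frac kn.\tag{2}$$
If $\gcd(n,s)=1$, the arcs $(v,v+s)$ form a tour, so $x_s\ge T$. This fails for other $s$, and we shall bound suitable combinations of the $x_s$ instead.

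### 2.1. Symmetric Distances

We use the theorem of Bermond, Favaron and Mahéo (1989): *every connected 4-regular Cayley graph of a finite abelian group is the union of two edge-disjoint Hamiltonian cycles.*

**Lemma 1.** *If $d$ is symmetric, then $E[L_t\mid K=k]\ge kT/n$.*

**Proof.** Suppose $1\le s$ and $s+1<n/2$. The Cayley graph of $\mathbb Z_n$ with generators $\pm s,\pm(s+1)$ is connected and 4-regular, and its total length is $x_s+x_{s+1}$. Hence $x_s+x_{s+1}\ge2T$. Also $x_1\ge T$. Pairing consecutive indices, and leaving $x_1$ alone when $j$ is odd, we obtain $x_1+\dots+x_j\ge jT$ for $j<n/2$. Since $x_s=x_{n-s}$, the inequality
$$\sum_{s\in I}x_s\ge|I|\,T\tag{3}$$
holds for $I=I_j=\{1,\dots,j\}\cup\{n-j,\dots,n-1\}$ whenever $j<n/2$. It also holds for $I=\{1,\dots,n-1\}$, because a uniformly random tour has expected length $\sum_sx_s/(n-1)$.

By symmetry we may replace $\beta_s$ in (2) by $w_s=(\beta_s+\beta_{n-s})/2$. The sequence $\beta$ is convex, since the first differences of $a\mapsto\binom a{k-2}$ are nondecreasing. Thus $w$ is convex and symmetric about $n/2$, and so it is nonincreasing up to $h=\lfloor n/2\rfloor$. Consequently
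$$w=w_h\mathbf 1_{\{1,\dots,n-1\}}+\sum_{j=1}^{h-1}(w_j-w_{j+1})\mathbf 1_{I_j}$$
has nonnegative coefficients. By (3), $\sum_sw_sx_s\ge T\sum_sw_s=kT/n$. ∎

### 2.2. General Distances

The next proof joins circuits by patching, in the manner of Karp (1979), and averages over the position of the patch.

**Lemma 2.** *Whether or not $d$ is symmetric, $E[L_t\mid K=k]\ge kT/(n+1)$.*

**Proof.** Put $g_s=\gcd(n,s)$ and $x_0=0$. We first show that
$$nT\le(n-g_s+1)\,x_s+(g_s-1)\,x_{s-1}+x_{g_s-1}.\tag{4}$$
This is clear if $g_s=1$, so let $g=g_s\ge2$. The arcs $(v,v+s)$ form $g$ circuits, one for each residue class modulo $g$. Fix $i\in\mathbb Z_n$ and make the following changes:

- delete the arcs $(i+a,\,i+a+s)$ for $0\le a\le g-1$;
- add the arcs $(i+a,\,i+a+s-1)$ for $1\le a\le g-1$;
- add the arcs $(i,\,i+g-1)$ and $(i+g-1,\,i+g-1+s)$.

The deletions leave $g$ paths, of which path $a$ runs from $i+a+s$ to $i+a$. The added arcs join the end of path $a$ to the start of path $a-1$, and the end of path $0$ to the start of path $g-1$. The result is a closed walk through all nodes, so its length is at least $T$. Summing over $i$ gives (4).

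We now seek multipliers $\mu_s\ge0$ that combine the right sides of (4) into $\sum_s\beta_sx_s$. Put $\mu_n=0$, and define $\mu_{n-1},\dots,\mu_1$ in turn by
$$(n-g_s+1)\mu_s=\beta_s-(g_{s+1}-1)\mu_{s+1}-\sum_{u<n:\ g_u=s+1}\mu_u.\tag{5}$$
Only indices larger than $s$ occur on the right. We prove by downward induction that $0\le\mu_s\le\beta_s/(n-g_s+1)$. This is immediate for $s=n-1$.

For $s<n-1$, put $g=g_{s+1}$ and $h=n/g\ge2$. If the last sum in (5) is nonempty, then $s+1$ divides $n$. In that case $g=s+1$, and the sum has at most $h-1$ terms. In every case, each $\mu_u$ on the right has $g_u=g$. Since $\beta$ is nonincreasing, each lies between $0$ and $\beta_s/(n-g+1)$. The amount subtracted from $\beta_s$ therefore lies between $0$ and $\beta_s(g+h-2)/(n-g+1)$. This is at most $\beta_s$, because
$$(n-g+1)-(g+h-2)=(g-1)(h-2)+1>0.$$
The induction is complete.

Multiplying (4) by $\mu_s$ and summing gives $\sum_s\beta_sx_s\ge nT\sum_s\mu_s$. The coefficients of $x_1,\dots,x_{n-1}$ in each inequality (4) total at most $n+1$. Hence $k/n=\sum_s\beta_s\le(n+1)\sum_s\mu_s$, and the lemma follows. ∎

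### 2.3. Comparison of the Two Optimal Tours

**Theorem 1.** *Let $m=0$, and let the law be node-invariant with $P(K\ge2)>0$. Put $\kappa=E[K\mid K\ge2]$, so that $\kappa\ge E[K]$. For every $n\ge 3$:*

(i) *if $d$ is symmetric, then $E[L_{t_1}]\le (n/\kappa)\,E[L_{t_p}]$;*

(ii) *in general, $E[L_{t_1}]\le((n+1)/\kappa)\,E[L_{t_p}]$.*

**Proof.** We have $E[L_{t_1}]\le T\,P(K\ge2)$. In the symmetric case, Lemma 1 gives $E[L_{t_p}]\ge(\kappa/n)\,T\,P(K\ge2)$. In general, Lemma 2 gives the same inequality with $n+1$ in place of $n$. ∎

If $P(K\ge2)=0$, all tours have expected length zero. Part (i) therefore proves the conjecture for all symmetric instances.

## 3. A Counterexample With Asymmetric Distances

**Theorem 2.** *Let $m=0$ and $n=10$. Suppose that $K$ is identically 9, or that the law is Bernoulli with $p<1$ sufficiently close to 1. Then there is an asymmetric distance, satisfying the triangle inequality, for which the optimal TSP tour is unique and violates* (1).

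**Proof.** On $\mathbb Z_{10}$ consider the tours
$$t=(0,1,2,\dots,9,0),\qquad \tau=(0,4,3,2,1,5,9,8,7,6,0).$$
Let $H$ be the digraph formed by the arcs of $\tau$ and all arcs $(v,v+1)$ and $(v,v+2)$. It is invariant under $v\mapsto v+5$, and the out-neighbors of its first five nodes are as follows.

| node | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| out-neighbors | 1, 2, 4 | 2, 3, 5 | 1, 3, 4 | 2, 4, 5 | 3, 5, 6 |

*No Hamiltonian circuit of $H$ uses the arc $(4,6)$.* Suppose that one does. The five nodes $1,\dots,5$ must then take their predecessors from $\{0,1,2,3,9\}$. So the circuit uses $(9,1)$, and the successors of $0,1,2,3$ are $2,3,4,5$ in some order. The circuit thus contains two disjoint paths that start at $0$ and $1$, end at $4$ and $5$ in some order, and have their interior nodes in $\{2,3\}$.

If the path from $0$ ended at $5$, its second node would be $2$ and its next-to-last node would be $3$. The other path would then be the arc $(1,4)$, which is not in $H$. Hence $0$ leads to $4$, and $1$ leads to $5$. Since $(9,1)$ is used, the same argument shifted by 5 shows that $6$ leads to $0$ through nodes of $\{7,8\}$. The circuit therefore closes without visiting $1$, a contradiction.

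Give the arc $(4,6)$ length 1 and every other arc of $H$ length 2, and let $d$ be the shortest-path distance. Arcs of $H$ keep their lengths, and all other pairs are at distance at least 3. A tour inside $H$ has length 20. Any other tour has length at least $3+1+8\cdot2=20$. Thus $T=20$ and $\tau$ is optimal.

The pairs that are two steps apart on $\tau$ are
$$(0,3),\ (4,2),\ (3,1),\ (2,5),\ (1,9),\ (5,8),\ (9,7),\ (8,6),\ (7,0),\ (6,4).$$
None is an arc of $H$. Distance 3 requires a two-arc path containing $(4,6)$. It therefore occurs only for pairs $(u,6)$ with $u\in\{0,2,3\}$ and pairs $(4,v)$ with $v\in\{0,7,8\}$. So all ten listed pairs are at distance 4.

In the notation of Section 2, $(x_1,x_2)$ equals $(20,40)$ for $\tau$ and $(20,19)$ for $t$. For $K=9$, the expected length (2) is $(8x_1+x_2)/10$. Hence
$$E[L_t]=17.9<18=\tfrac9{10}E[L_\tau].$$
For the Bernoulli law with $p=1-q$, conditioning on $K$ gives
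$$E[L_t]=20-21q+O(q^2),\qquad p\,E[L_\tau]=20-20q+O(q^2).$$
So $\tau$ violates (1) for all small $q>0$.

Finally, add $\varepsilon$ to the distance on the arcs of $\tau$ and $2\varepsilon$ on all other arcs. This preserves the triangle inequality and makes $\tau$ the unique optimal tour. For a given law, the strict violation persists when $\varepsilon>0$ is small enough. ∎

## 4. The Worst Case in Euclidean Space

From now on the nodes lie in $\mathbb R^D$, where $D\ge2$, and $d$ is the Euclidean distance. Several nodes may share a location. Constants, including those in $O(\cdot)$, depend only on $D$. We put
$$\gamma=1-1/D,\qquad \Lambda=\log_2\nu,\qquad p_v=P(v\in A),\qquad \sigma=\sum_vp_v.$$

### 4.1. Upper Estimates

The first lemma is a form of the sampling argument of Shmoys and Talwar (2008).

**Lemma 3.** *If the nodes are present independently and $\sigma\ge1/2$, there is a nonempty set $B\subseteq N$ with*
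$$\mathrm{TSP}(B)+\sum_vp_v\,d(v,B)\le6Z.$$

**Proof.** Put $d(v,\emptyset)=0$. In any circuit through $A$, the arc leaving $v$ has length at least $d(v,A\setminus\{v\})$. By independence,
$$Z\ge\sum_vp_vE[d(v,A\setminus\{v\})]\ge\sum_vp_vE[d(v,A)].$$
The nonnegative variable $\mathrm{TSP}(A)+\sum_vp_vd(v,A)$ thus has mean at most $2Z$. Since $P(A\ne\emptyset)\ge1-e^{-1/2}>1/3$, some nonempty outcome gives it a value of at most $6Z$. ∎

The next lemma is the main estimate. Counting arcs of comparable length by means of 2-exchanges is a familiar device; see Chandra, Karloff and Tovey (1999).

**Lemma 4.** *Suppose that $p_v\ge p>0$ for all $v$. Let $B\subseteq N$ be nonempty, and let $W>0$ satisfy $\mathrm{TSP}(B)+\sum_vp_vd(v,B)\le W$. Then*
$$E[L_{t_1}]=O(W)\cdot\min\{1/p,\ 1+\sigma,\ p^{-\gamma}\Lambda^{1/D}\}.$$

**Proof.** Write $b(v)=d(v,B)$ and fix $o\in B$. Since $B$ has diameter at most $W/2$,
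$$d(o,v)\le b(v)+W/2,\qquad \sum_vb(v)\le W/p.\tag{6}$$
Attaching each node to $B$ by a round trip gives $T\le3W/p$, which proves the first bound. The inequality $L_{t_1}\le2\sum_{v\in A}d(o,v)$ gives $E[L_{t_1}]\le(2+\sigma)W$, which proves the second. If $1/p\le\Lambda$, the third bound follows from the first. We may therefore assume that
$$\lambda=(p\Lambda)^{-1/D}>1.$$

*Reduction to a deterministic sum.* Call $v$ *near* if $d(o,v)\le W$. Consider an arc of the induced circuit whose ends are not both near, and let $w$ be an end farthest from $o$. By (6), $d(o,w)\le2b(w)$, so the arc has length at most $4b(w)$. Such arcs have total length at most $8\sum_{v\in A}b(v)$, whose mean is at most $8W$.

Let $F$ be the set of arcs of $t_1$ whose tails lie within distance $3W$ of $o$. An induced arc $(u,v)$ with two near ends has length at most $2W$ and replaces a path of $t_1$. If this path lies in $F$, its length is at least $d(u,v)$. Otherwise it begins with arcs of $F$ that lead from $u$ to a point more than $3W$ from $o$, and these have total length greater than $2W$. In both cases, the sum of $\min\{d(e),2W\}$ over the arcs $e\in F$ on the path is at least $d(u,v)$. Different induced arcs replace arc-disjoint paths. Hence
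$$E[L_{t_1}]\le8W+\sum_{e\in F}\min\{d(e),2W\}.\tag{7}$$

*Packing.* For $\ell=2^jW$ with $j\in\mathbb Z$, let $F_\ell$ consist of the arcs of $F$ with length in $[\ell,2\ell)$. Tile $\mathbb R^D$ with cubes of diameter $\ell/2$. Suppose two arcs $(u,v)$ and $(u',v')$ of $F_\ell$ have their tails in a common cube and their heads in a common cube. They are then node-disjoint. Replacing them by $(u,u')$ and $(v,v')$, and reversing the path between them, would shorten $t_1$. So no such pair exists. Once the cube of the tail is given, the head lies in one of $O(1)$ cubes. Thus *each cube contains $O(1)$ tails of arcs of $F_\ell$.*

We bound the sum in (7) over three ranges of $\ell$.

1. *$\ell<W/\nu$.* There are at most $\nu$ such arcs in all, so they contribute at most $2W$.

2. *$\ell\ge W$.* The ball of radius $3W$ about $o$ meets $O(1)$ cubes, so $|F_\ell|=O(1)$. No arc is longer than $T\le3W/p$, so only $O(1+\log(1/p))$ of these classes are nonempty. They contribute $O(W(1+\log(1/p)))=O(Wp^{-\gamma})$.

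3. *$W/\nu\le\ell<W$.* There are at most $\Lambda$ such values of $\ell$. We claim that the tails $v$ with $b(v)\le\lambda\ell$ lie in $O(\lambda^{D-1}W/\ell)$ cubes.

   If $\lambda\ell\le W$, cut a shortest circuit through $B$ into pieces of length at most $\lambda\ell$. This covers $B$ by at most $2W/(\lambda\ell)$ balls of radius $\lambda\ell$. The concentric balls of radius $2\lambda\ell$ contain the tails in question, and each meets $O(\lambda^D)$ cubes. If $\lambda\ell>W$, the whole ball of radius $3W$ about $o$ meets $O((W/\ell)^D)=O(\lambda^{D-1}W/\ell)$ cubes. This proves the claim.

   Arcs with such tails therefore contribute $O(\lambda^{D-1}W)$ for each $\ell$, and $O(\Lambda\lambda^{D-1}W)$ in all. Every other arc in this range has length less than $2b(v)/\lambda$, where $v$ is its tail. Each node is the tail of one arc, so by (6) these arcs contribute at most $2W/(p\lambda)$.

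Since $\Lambda\lambda^{D-1}=1/(p\lambda)=p^{-\gamma}\Lambda^{1/D}$, the third bound follows. ∎

### 4.2. Instances on Which the TSP Tour Is Poor

Our comparison tours follow the master route idea of Shmoys and Talwar (2008). Let $\Sigma\subset\mathbb R^D$ be a connected finite union of segments, of total length $|\Sigma|$. Traverse $\Sigma$ by a closed walk of length $2|\Sigma|$. Assign each node to a nearest point of $\Sigma$, and order the nodes by the first passage through their assigned points. Serving each present node by a round trip from the walk shows that
$$E[L_{t_p}]\le2|\Sigma|+2\sum_vp_v\,d(v,\Sigma).\tag{8}$$

The instances consist of many long parallel strands, arranged in layers of geometrically increasing size. The TSP tour runs along every strand, whereas a good a priori tour serves them all from one axis.

**Lemma 5.** *Let $m=0$ and let the law be Bernoulli. Let $J\ge2$ be even, let $M\ge1$ be an integer, and put $R=MJ^{D-1}$. There are constants $C_0,c_0>0$ with the following property. Whenever $n\ge C_0(J^{2D-2}2^M+R/p)$, there are $n$ nodes in $\mathbb R^D$, not all coincident, for which every optimal TSP tour satisfies*
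$$E[L_{t_1}]\ge\frac{c_0R}{1+pMJ^D}\,E[L_{t_p}].$$

**Proof.** Write points as $(x,z,y)\in\mathbb R\times\mathbb R^{D-2}\times\mathbb R$, and put $X=J^{D-1}2^M$. For $0\le j<M$, *layer $j$* is the slab $2^{j+1}J\le y<2^{j+2}J$.

*The cross-section.* The grid of pairs $(z,a)\in\{0,\dots,J-1\}^{D-2}\times\{0,\dots,J-1\}$ has a Hamiltonian path with unit steps from $(0,0)$ to $(0,J-1)$. To obtain it, traverse the slices $a=0,\dots,J-1$ along one fixed Hamiltonian path starting at $z=0$, alternately forward and backward. The path ends at $z=0$ because $J$ is even.

Map this path by $(z,a)\mapsto2^{j+1}(z,J+a)$ for each $j=0,\dots,M-1$. The last point of copy $j$ lies at distance $2^{j+1}$ directly below the first point of copy $j+1$. Concatenating the copies gives a path $\Pi=(c_1,\dots,c_R)$ in $\mathbb R^{D-1}$ of length at most $2X$. Both $c_1$ and $c_R$ have $z=0$, and $R$ is even.

*The nodes.* Let $\Gamma$ be the simple closed polygon consisting of

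- the $R$ *strands* $[0,X]\times\{c_i\}$;
- the segments joining strand $i$ to strand $i+1$, placed at $x=X$ for odd $i$ and at $x=0$ for even $i<R$;
- the path $(0,c_R),\ (-X,c_R),\ (-X,c_1),\ (0,c_1)$.

The part of $\Gamma$ in layer $j$ consists of edges of the lattice $2^{j+1}\mathbb Z^D$, which we call *links*. The upper end of a link may lie on the bottom of the next layer. Place a *basic node* at each end and at the midpoint of every link. The Appendix shows that the order along $\Gamma$ is the unique optimal tour of the basic nodes, up to reversal.

The links of layer $j$ have total length $O(J^{D-1}X)$. That layer therefore contains $O(J^{D-1}X/2^j)$ basic nodes, and there are $O(J^{2D-2}2^M)$ basic nodes in all. Add $\lceil1/p\rceil$ nodes at each end of each strand. For suitable $C_0$ we have now used at most $n$ nodes. Place the remaining ones at $(0,c_1)$.

*The TSP tour.* Repeating a location does not change the optimal tour length. In a given outcome, select one node at each location, choosing a present node whenever possible. The circuit that $t_1$ induces on the selected nodes has length at most $T$, so it follows $\Gamma$. Hence $L_{t_1}$ is at least the length of the circuit that visits, in the order of $\Gamma$, those strand ends where some node is present. Each strand with present nodes at both ends contributes $X$ to this circuit. Therefore
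$$E[L_{t_1}]\ge(1-e^{-1})^2RX.$$

*The comparison tour.* Let $\Sigma$ consist of the axis $[-X,X]\times\{0\}$, the paths $\{0\}\times\Pi$ and $\{X\}\times\Pi$, and two segments of length $2J$ joining these paths to the axis. Then $|\Sigma|=O(X)$, and all nonbasic nodes lie on $\Sigma$. A basic node of layer $j$ is within $O(2^jJ)$ of the axis, so the distances from the nodes of that layer to $\Sigma$ total $O(J^DX)$. By (8), $E[L_{t_p}]=O(X(1+pMJ^D))$. ∎

### 4.3. The Order of the Worst-Case Ratio

**Theorem 3.** *Let $D\ge2$, let the law be Bernoulli with parameter $p$, and put*
$$\Phi=\min\Big\{\frac1p,\ \ m+np,\ \ \frac{(\log_2(m+n))^{1/D}}{p^{\,1-1/D}}\Big\}.$$
*There are constants $C,c>0$, depending only on $D$, such that the following hold.*

(i) *For all $m$, $n$ and $p$, every instance in $\mathbb R^D$ satisfies*
$$E[L_{t_1}]\le C(1+\Phi)\,Z\le C(1+\Phi)\,E[L_{t_p}].$$

(ii) *For $m=0$ and all $n\ge3$ and $p$, there is an instance in $\mathbb R^D$ on which every optimal TSP tour satisfies*
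$$E[L_{t_1}]\ge c(1+\Phi)\,E[L_{t_p}]>0.$$

**Proof.** (i) If $Z=0$, all nodes coincide and there is nothing to prove. Otherwise, if $\sigma=m+np\ge1/2$, apply Lemma 3 and then Lemma 4 with $W=6Z$.

If $\sigma<1/2$, put $S=2\sum_{\{u,v\}}p_up_vd(u,v)$. An induced circuit uses each pair at most twice, so $E[L_{t_1}]\le S$. The outcomes with exactly two nodes give $Z\ge(1-\sigma)S\ge S/2$. Hence $E[L_{t_1}]\le2Z$.

(ii) The ratio $E[L_{t_1}]/E[L_{t_p}]$ is always at least 1. We may therefore assume that $\Phi$, and hence $n$, exceeds a large constant. A weighted geometric mean of the last two terms defining $\Phi$ gives
$$\Phi\le\Psi:=n^{(D-1)/(2D-1)}\Lambda^{1/(2D-1)}.\tag{9}$$
Fix a small constant $\eta>0$. Put
$$M=\lfloor\min\{\Lambda/(4D),\ \eta\Phi\}\rfloor\ge1,$$
and let $J$ be the least positive even integer with $R=MJ^{D-1}\ge\eta\Phi$. Since $\eta\Phi/M\ge1$, we have $R\le3^{D-1}\eta\Phi$.

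It follows that $R/p\le3^{D-1}\eta n$. By (9), we also have $J^{2D-2}2^M=O(\Psi^2n^{1/(4D)})=o(n)$. Thus Lemma 5 applies if $\eta$ is small enough and $n$ is large enough.

It remains to bound
$$pMJ^D=p\,R^{D/(D-1)}M^{-1/(D-1)}.$$
Either $M\ge\Lambda/(8D)$ or $M\ge\eta\Phi/2$. In the first case the expression is $O(1)$, because $\Phi^{D/(D-1)}\le\Lambda^{1/(D-1)}/p$. In the second case it is $O(p\Phi)=O(1)$. Lemma 5 now gives a ratio of at least a constant times $R\ge\eta\Phi$. ∎

**Comments**

1. For $m=0$ and large $n$, equality holds in (9) at $p=\Psi/n$. The worst ratio over all $p$ is therefore $\Theta(n^{(D-1)/(2D-1)}(\log n)^{1/(2D-1)})$. In the plane this is $\Theta((n\log n)^{1/3})$.

2. Part (i) improves the order of Jaillet's bound whenever $1/p$ grows faster than $\log\nu$. As $p\to0$, a ratio of order $1/p$ requires a number of nodes exponential in $1/p$.

3. The proof of (i) also covers independent nodes with unequal probabilities $p_v\ge p$, with $\sigma$ in place of $m+np$.

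4. Coincident nodes are not essential in (ii). After a sufficiently small perturbation, every optimal TSP tour is also optimal for the original instance, and expected lengths vary continuously.

### 4.4. The Constant in Jaillet's Bound

When the number of nodes is unrestricted, no part of the factor $1/p$ can be saved.

**Theorem 4.** *Fix $m\ge0$ and a Bernoulli parameter $p$. The supremum of $E[L_{t_1}]/E[L_{t_p}]$, over all $n$ and all planar instances with $E[L_{t_p}]>0$, equals $1/p$. This remains true if $t_1$ is chosen most favorably among the optimal TSP tours.*

**Proof.** The upper bound is (1) for $m\ge1$ and Theorem 1(i) for $m=0$.

For the lower bound, fix an even $M\ge2$ and an integer $a\ge4$. Put $\delta_i=a^i$ and $y_i=\delta_i/2+2\delta_{i-1}$, and let $X$ be a large multiple of $\delta_M$. For $1\le i\le M$, *row $i$* consists of white nodes at the points $(h\delta_i,y_i)$, where $h=0,1,\dots,X/\delta_i$. Place the black nodes at the origin. Traversing the rows in alternating directions and returning through the origin shows that $T\le MX+2y_M$.

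Give each node $v$ of row $i$ the radius $r_v=\delta_i/2$. The corresponding disks lie in the band $2\delta_{i-1}\le y\le3\delta_i/2$, and distinct bands are at distance at least 1. Hence $d(u,v)=r_u+r_v$ for neighbors in a row, and $d(u,v)\ge r_u+r_v+1$ for all other white pairs. Moreover, $2\sum_vr_v\ge MX$.

Let $t'$ be the tour that an optimal TSP tour $t_1$ induces on the white nodes. Its length is at most $MX+2y_M$, so at most $2y_M$ of its arcs join nonneighbors. Deleting these arcs leaves at most $2y_M$ paths, each moving monotonically along one row. Their total length is at least $MX-2y_M\delta_M$.

The circuit induced by $t'$ covers each path from its first present node to its last. In expectation it misses a length of at most $\delta_M/p$ at each end of the path. Thus
$$E[L_{t_1}]\ge E[L_{t'}]\ge MX-2y_M\delta_M(1+2/p).$$
Applying (8) to the segment $[0,X]\times\{0\}$ gives
$$E[L_{t_p}]\le2X+pM(1+4/a)X+2p\sum_iy_i.$$
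As $X\to\infty$, the quotient of these two bounds tends to $M/(2+pM(1+4/a))$. This tends to $1/p$ as $M,a\to\infty$. ∎

## 5. Conclusion

Jaillet's bound holds for every number of nodes when distances are symmetric, and as a function of $p$ alone it is exact even in the plane. With asymmetric distances and no black node it can fail, but by no more than a factor $1+1/n$. For independent customers in fixed dimension, Theorem 3 replaces it by a bound that is of the right order for all $n$ and $p$ when there is no black node.

Two questions remain. One is to find the exact worst-case factor for asymmetric distances without black nodes. The other is to determine how the constants in Theorem 3 depend on the dimension.

## Appendix

### Optimality of the Polygon in Lemma 5

We use the necklace condition; see Edelsbrunner, Rote and Welzl (1989). Suppose there are numbers $r_v$ such that $d(u,v)\le r_u+r_v$ on the edges of a tour, and $d(u,v)>r_u+r_v$ for all other pairs. Subtracting $r_u+r_v$ from the length of each edge changes all tour lengths by the same amount. The given tour then consists of all the nonpositive edges, while any other tour contains a positive one. The given tour is therefore uniquely optimal, up to reversal.

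For a basic node $v$ in layer $j$, put $r_v=2^{j-1}$. Consecutive nodes of $\Gamma$ are the midpoint and an end of a link of some layer $j$. Their distance is $2^j$, and both radii are at least $2^{j-1}$. So the condition holds on $\Gamma$.

Now let $u$ and $v$ be nonconsecutive basic nodes, lying in layers $j\le j'$. Every basic node of layer $j$ belongs to $2^j\mathbb Z^D$, and every link end in that layer belongs to $2^{j+1}\mathbb Z^D$. There are three cases.

1. *$j'=j$.* We have $d(u,v)\ge2^j=r_u+r_v$. If equality held, the two nodes would differ in a single coordinate, and for one of them this coordinate would be an odd multiple of $2^j$. That node would be the midpoint of a link in this direction, and the other would be an end of the same link. They would then be consecutive, so the inequality is strict.

2. *$j'=j+1$.* Here $r_u+r_v=\frac32\cdot2^j$ and $v\in2^{j+1}\mathbb Z^D$. If $u$ is a link end, then $d(u,v)\ge2^{j+1}$. If $u$ is the midpoint of a link, then $v$ is not an end of that link, and so $d(u,v)\ge\sqrt5\cdot2^j$.

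3. *$j'\ge j+2$.* The $y$-coordinates differ by more than $2^{j'}J$, which exceeds $r_u+r_v$.

This completes the proof of Lemma 5.
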